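# INFERENCE IN LINEAR MODELS FOR PANEL DATA UNDER ARBITRARY FEEDBACK

Claude

*Autonomous unpublished manuscript*

**Abstract.** The moving block bootstrap reproduces the bias of the within-group estimator when regressors and errors are stationary and mixing. We ask what can be done when the feedback from outcomes to a predetermined regressor is not restricted at all. For irreversible decisions this bootstrap can miss the entire bias, and no bootstrap is consistent under all feedback rules. With a binary regressor, inference at the usual rate is nevertheless possible. We give an exact pivot for normal errors. For general errors we give a confidence interval that is asymptotically valid under every feedback rule. It has the smallest possible worst-case length, which we find in closed form, and it is equivalent to the bootstrap interval under stationary mixing feedback. With a three-valued regressor, additional cross-sectional units need not improve precision at all.

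## 1 Introduction

Regressors in panel data often respond to past outcomes. In a model with fixed effects such feedback biases the within-group estimator (Nickell 1981). With $n$ units and $m$ periods, the bias is typically as large as the standard error once $n$ is comparable to $m$. It can be removed analytically (Hahn and Kuersteiner 2011) or by a jackknife (Dhaene and Jochmans 2015). Bonhomme (2025) surveys the area.

One may instead let the bootstrap reproduce the bias, as in Gonçalves and Kaffo (2015) and Higgins and Jochmans (2024). Higgins and Jochmans (2025) show that the moving block bootstrap (Künsch 1989, Gonçalves 2011) does so without a model for the feedback. They do require the regressor to be stationary and mixing. Yet their motivating examples include fertility and schooling, and an indicator for being a parent, or for holding a degree, changes at most once. Such indicators are neither stationary nor mixing, and their timing is a known source of bias (Ashenfelter and Card 1985, Klosin 2024).

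In this paper we ask how agnostic about feedback one can be. We let a scalar regressor be any function of the past, possibly a different one for each unit and date. We first show that the bootstrap does not extend to this setting. We then show that what can be learned depends on whether the regressor takes two values or more.

Suppose that it is binary, with within-unit variance $\Sigma\in(0,1/4]$, and that the errors are standard normal. Under strict exogeneity the information per observation is $\Sigma$. Our main result is that the information that can be guaranteed under arbitrary feedback is exactly

$$
J(\Sigma):=\begin{cases}3\Sigma^2 & \text{if }\Sigma\le 1/6,\\[2pt] \tfrac14-\sqrt{(1-4\Sigma)/12} & \text{if }\Sigma\ge 1/6.\end{cases}
$$

An explicit confidence interval attains this bound, with no condition on the relative size of $n$ and $m$. It loses nothing to the bootstrap when the feedback happens to be stationary and mixing. If the regressor can take three values, however, the best worst-case rate is $m^{-1/2}$, whatever the size of $n$.

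Our estimators use the moment conditions of Arellano and Bond (1991) and Arellano and Bover (1995). These are valid under any feedback, and efficiency bounds for a given short-panel design are known (Chamberlain 1992, Bonhomme, Dano and Graham 2025). The difficulty is that the instruments may be irrelevant (Blundell and Bond 1998). The closest work is by Mikusheva, Sølvsten and Jing (2025), who characterize the correctly centered linear internal-instrument estimators and provide tests that remain valid under weak identification. With unit effects only and a regressor that moves permanently from zero to one, their default estimator has a zero denominator. So does the recursively demeaned estimator of Hayakawa (2009). We show that a binary regressor with within-unit variation always has a strong instrument, and we determine how strong it is in the worst case.

There is also a connection to adaptive experiments. Choosing predictable weights that stabilize a martingale's variance is the idea behind Zhang, Janson and Murphy (2020) and Hadad et al. (2021), who use batches or known assignment probabilities. Lin et al. (2023) allow unknown assignment rules alongside many independent and identically distributed controls. Here the weights must also eliminate a fixed effect for each unit.

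Section 2 sets out the model and Section 3 treats the bootstrap. Section 4 gives the confidence intervals and the lower bounds. Section 5 evaluates the formulas numerically and Section 6 concludes. The Appendix collects the proofs.

## 2 Linear regression with arbitrary feedback

We observe an $n\times m$ panel from

$$
y_{it}=\alpha_i+x_{it}\beta+\varepsilon_{it},
$$

where $x_{it}$ is scalar and $\alpha_1,\dots,\alpha_n$ are unknown constants. A bar denotes an average over time and $\tilde x_{it}:=x_{it}-\bar x_i$. Dropping the index $t$ gives the $m$-vector for a unit. The within-unit variance and the within-group estimator are

$$
\hat\Sigma:=\frac1{nm}\sum_{i=1}^n\|\tilde x_i\|^2,\qquad \hat\beta:=\frac{1}{nm\hat\Sigma}\sum_{i=1}^n\tilde x_i'y_i .
$$

Our first assumption says that the regressor is predetermined.

**Assumption 1.** *For each $i$ there is a filtration $\mathcal F_{i0}\subset\dots\subset\mathcal F_{im}$ such that*

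*(i) $x_{it}$ is $\mathcal F_{it-1}$-measurable and $\varepsilon_{it}$ is $\mathcal F_{it}$-measurable;*

*(ii) $\mathbb E(\varepsilon_{it}|\mathcal F_{it-1})=0$, $\underline\sigma^2\le\mathbb E(\varepsilon_{it}^2|\mathcal F_{it-1})\le\overline\sigma^2$ and $\mathbb E(\varepsilon_{it}^4|\mathcal F_{it-1})\le C$, for fixed positive constants;*

*(iii) $\mathcal F_{1m},\dots,\mathcal F_{nm}$ are independent.*

We say that the errors are *standard normal* if $\varepsilon_{it}$ is $N(0,1)$ given $\mathcal F_{it-1}$. Assumption 1 asks more of the errors than Higgins and Jochmans (2025) do, as they allow serial correlation and correlation with past regressors. It asks nothing of the rule that generates the regressor.

The other two assumptions concern the support of the regressor and its variation.

**Assumption 2.** *$x_{it}\in\{0,1\}$.*

**Assumption 3.** *$n,m\to\infty$ and $\mathbb E(\hat\Sigma)\to\Sigma>0$.*

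Together the assumptions give $\Sigma\le1/4$ and $\hat\Sigma\to\Sigma$ in probability. We fix any sequence of sample sizes. A *design* is a sequence of distributions and parameter values that satisfies Assumptions 1–3. Designs may change with the sample size, so a property that holds for every design holds uniformly.

## 3 Bootstrap failure

Consider an irreversible decision. The errors are standard normal and $x_{i1}=0$. Given the past, a unit with $x_{it}=0$ moves permanently to one at date $t+1$ with probability $\lambda(\varepsilon_{it})/m$, where $\lambda\ge0$ is a bounded function. The scaling spreads the decisions over the sample period. Let $\lambda_0:=\mathbb E(\lambda(\varepsilon_{it}))>0$ and $\lambda_1:=\mathbb E(\varepsilon_{it}\lambda(\varepsilon_{it}))$, and put

$$
\Sigma=\lambda_0\int_0^1u(1-u)e^{-\lambda_0u}\,du,\qquad b:=-\lambda_1\int_0^1ue^{-\lambda_0u}\,du .
$$

For $m=pq$, the moving block bootstrap draws $p$ blocks of $q$ consecutive cross-sections, independently and uniformly. Let $\hat\beta^*$ be the within-group estimator in the resulting panel.

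**Theorem 1.** *In this design let $n/m\to c\in(0,\infty)$ and $q=o(m)$. Then*

$$
\sqrt{nm}\,(\hat\beta-\beta)\overset{L}{\to}N(\sqrt c\,b/\Sigma,\;1/\Sigma),
$$

*whereas the bootstrap distribution of $\sqrt{nm}\,(\hat\beta^*-\hat\beta)$ converges in probability to $N(0,1/\Sigma)$.*

The bootstrap thus recovers the variance and none of the bias. Each covariance between an error and a later regressor is of order $1/m$, but these covariances persist over the whole sample. Blocks of length $o(m)$ capture a vanishing share of them.

No other resampling scheme repairs this in general.

**Theorem 2.** *Fix $\Sigma\in(0,1/4)$. There is no estimator $\hat F$ such that*

$$
\sup_a\big|\hat F(a)-\mathbb P(\sqrt{nm}\,(\hat\beta-\beta)\le a)\big|=o_P(1)
$$

*in every design with standard normal errors and this value of $\Sigma$.*

The proof uses contiguity, in the manner of Leeb and Pötscher (2006). It leaves open the possibility of basing inference on a different estimator.

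## 4 Inference with a binary regressor

### 4.1 An exact pivot

Let $s_{it}:=2x_{it}-1$. For any two dates,

$$
s_{it}(x_{it}-x_{it'})=(x_{it}-x_{it'})^2 .
$$

Hence $s_{it}$ is a valid instrument for every forward difference, and its first-stage contributions never cancel. They sum to $\sum_i\sum_{t<t'}(x_{it}-x_{it'})^2=nm^2\hat\Sigma$. This suggests

$$
\tilde\beta:=\frac1{nm^2\hat\Sigma}\sum_{i=1}^n\sum_{t<t'}s_{it}(y_{it}-y_{it'}).
$$

The next result allows each regressor to respond to the past of all units.

**Theorem 3.** *Let $n\ge1$ and $m\ge2$. Suppose that, for a filtration $(\mathcal G_t)$, the vector $(\varepsilon_{1t},\dots,\varepsilon_{nt})$ is $\mathcal G_t$-measurable and is $N(0,\sigma^2I)$ given $\mathcal G_{t-1}$. Let $h_{it}$ be $\mathcal G_{t-1}$-measurable with $\sum_ih_{it}^2=n$ for each $t$. Then*

$$
\sum_{i=1}^n\sum_{t<t'}h_{it}\big((y_{it}-y_{it'})-(x_{it}-x_{it'})\beta\big)\sim N\big(0,\;\sigma^2n(m^3-m)/3\big).
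$$

For a binary, $\mathcal G_{t-1}$-measurable regressor take $h_{it}=s_{it}$. With $c_\alpha:=\Phi^{-1}(1-\alpha/2)$, the interval

$$
\tilde\beta\pm c_\alpha\,\frac{\sigma\sqrt{1-m^{-2}}}{\hat\Sigma\sqrt{3nm}}
$$

has coverage exactly $1-\alpha$ under any feedback rule for which $\hat\Sigma>0$ almost surely. This holds even for a single unit.

Time effects can be handled when the share $\pi_t$ of units with $x_{it}=1$ stays in $[\eta,1-\eta]$ for some $\eta>0$. The choice $h_{it}=(x_{it}-\pi_t)/\sqrt{\pi_t(1-\pi_t)}$ sums to zero over $i$ and so eliminates them. It has the sign of $s_{it}$, so the first stage is at least $\sqrt{\eta/(1-\eta)}\,nm^2\hat\Sigma$.

### 4.2 The shortest interval

The estimator $\tilde\beta$ has information $3\Sigma^2$. This can be improved when $\Sigma>1/6$, and also when the regressor is mixing. We use two sets of weights. Both sum to zero over time and depend at date $t$ only on $s_{i1},\dots,s_{it}$.

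Let $A_{it}:=\sum_{j\le t}s_{ij}$, with $A_{i0}=0$. For an integer $1\le k\le m$ the first set is

$$
a_{it}(k):=\begin{cases}s_{it}&t\le m-k,\\ w_{it}/k&t>m-k,\end{cases}\qquad w_{it}:=(m-t)s_{it}-A_{it-1}.
$$

These weights follow the regressor until $k$ periods remain, and then bring their running sum back to zero. The case $k=m$ gives $\tilde\beta$. We use

$$
\hat k:=\lceil m\,\kappa(1-4\hat\Sigma)\rceil,\qquad \kappa(v):=\min\big\{1,\max\{\sqrt{3v},\,\min(n,m)^{-1/4}\}\big\}.
$$

The second set is a version of Hayakawa's (2009) instrument,

$$
r_{it}:=d_{it}-\sum_{j\le t}\frac{d_{ij}}{m-j+1},\qquad d_{it}:=s_{it}-A_{it}/t .
$$

Let $\hat\theta$ minimize $\sum_i\|s_i-\theta_1a_i(\hat k)-\theta_2r_i\|^2$ over $\theta\in[0,1]^2$, and put $\hat a_i:=\hat\theta_1a_i(\hat k)+\hat\theta_2r_i$. The estimator and its standard error are given by

$$
\check\beta:=\frac{\sum_i\hat a_i'y_i}{\sum_i\hat a_i'x_i},\qquad \mathrm{se}^2:=\frac{\sum_i\big(\hat a_i'(y_i-x_i\check\beta)\big)^2}{\big(\sum_i\hat a_i'x_i\big)^2}.
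$$

The next two theorems are our main results.

**Theorem 4.** *Let Assumptions 1–3 hold.*

*(i) We have $(\check\beta-\beta)/\mathrm{se}\overset L\to N(0,1)$ and $nm\,\mathrm{se}^2\le\overline\sigma^2/J(\Sigma)+o_P(1)$.*

*(ii) Suppose also that $\mathbb E(x_{it})$ does not depend on $t$ and that $\sum_{t'}|\mathrm{cov}(x_{it},x_{it'})|$ is uniformly bounded. Then, with $z_{it}:=x_{it}-\mathbb E(x_{it})$,*

$$
\sqrt{nm}\,(\check\beta-\beta)=\frac1{\Sigma\sqrt{nm}}\sum_{i=1}^nz_i'\varepsilon_i+o_P(1),
$$

*and $nm\,\mathrm{se}^2$ is consistent for the variance of the leading term.*

The leading term in (ii) is that of the recentered within-group estimator in the proof of Theorem 1 of Higgins and Jochmans (2025). When their assumptions also hold, their Theorem 2 therefore implies that the endpoints of $\check\beta\pm c_\alpha\mathrm{se}$ differ from those of the reverse-percentile interval by $o_P((nm)^{-1/2})$.

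The bound in (i) cannot be improved by any method.

**Theorem 5.** *Fix $\Sigma\in(0,1/4)$. Suppose that, in every design with standard normal errors and this value of $\Sigma$, a confidence interval has asymptotic coverage at least $1-\alpha$ and has length at most $2\ell/\sqrt{nm}$ with probability approaching one. Then $\ell\ge c_\alpha/\sqrt{J(\Sigma)}$.*

The idea behind these results is geometric. Under strict exogeneity the fixed effect hides the constant part of the regressor. Under arbitrary feedback, a small change in the feedback rule can hide any martingale part. What remains is the distance from the regressor to the nearest martingale. A binary martingale is constant over time, and $J$ is the sharp quantitative form of this fact.

The least favorable regressor is a Markov chain that switches less often as time passes. At $\Sigma=1/6$ it switches at date $t$ with probability $1/t$, which is a coin-turning process of Engländer and Volkov (2018).

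### 4.3 The role of the assumptions

Neither the two-point support nor predeterminedness can be dropped. Let $\phi$ be the standard normal density and $p_0:=2\phi(1)\approx0.48$.

**Theorem 6.** *Let $m$ be even. In each case below there are two laws for $(x_i,\varepsilon_i)$ with the stated properties, such that $(x_i,y_i-\bar y_i)$ has the same distribution under the first law with $\beta=0$ as under the second with $\beta=\delta$.*

*(i) The regressor takes any three given values $x_L<x_M<x_H$, Assumption 1 holds with standard normal errors, $\mathbb E(\hat\Sigma)=p_0(x_H-x_M)(x_M-x_L)/4$, and $\delta=\sqrt{8/m}/(x_H-x_L)$.*

*(ii) The regressor is binary, the errors are independent $N(0,1)$ with $\mathbb E(x_{it}\varepsilon_{it})=0$ for all $t$, $\mathbb E(\hat\Sigma)=p_0/4$, and $\delta=2/\sqrt m$.*

*For any number of independent units, an interval with coverage at least $1-\alpha$ under both laws and for all intercepts satisfies $\sup_{\alpha_1,\dots,\alpha_n}\mathbb P(\text{length}\ge\delta)\ge1-2\alpha$ under either law.*

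For bounded regressors, Assumptions 1 and 3 give $\hat\beta-\beta=O_P(m^{-1/2})$, because $\mathbb E|\bar x_i\bar\varepsilon_i|\le Cm^{-1/2}$. The rate in (i) is thus exact. Mikusheva, Sølvsten and Jing (2025) observe that contemporaneous exogeneity alone leaves no identifying variation in the presence of fixed effects. Part (ii) shows that a long panel and known, independent normal errors do not remove the problem.

## 5 Numerical illustration

The numbers in this section are evaluations of the limit formulas, not simulations.

In the design of Theorem 1 take $\lambda(\varepsilon)=2\cdot1\{\varepsilon<0\}$, so that decisions follow bad shocks. Then $\Sigma=3/e-1\approx0.104$ and $b\approx0.211$. The 95% reverse-percentile interval has limiting coverage 0.90, 0.85, 0.74 and 0.25 at $c=1,2,4$ and $16$, for any block length $q=o(m)$. The interval of Theorem 4 has limiting coverage 0.95 in each case.

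Table 1 gives the worst-case cost of this robustness under homoskedasticity.

**Table 1.** Worst-case length relative to the within-group interval under strict exogeneity.

| $\Sigma$ | 0.05 | 0.10 | 1/6 | 0.20 | 0.24 | 0.25 |
|---|---|---|---|---|---|---|
| $\sqrt{\Sigma/J(\Sigma)}$ | 2.58 | 1.83 | 1.41 | 1.29 | 1.12 | 1.00 |

## 6 Concluding remarks

With a single predetermined binary regressor, one can be fully agnostic about feedback. The within-group estimator cannot then be bootstrapped, but inference remains possible at the rate $\sqrt{nm}$. The worst-case cost depends only on the within-unit variance, which is observed.

The conclusion does not extend to two binary regressors that are both subject to arbitrary feedback, since their difference takes three values and Theorem 6 applies. We have not derived the sharp bound for models with time effects or serially correlated errors.

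## Appendix

Throughout, $C$ is a constant that does not depend on $i$, $t$, $n$ or $m$, and $v:=1-4\Sigma$. Note that $1-4\hat\Sigma=n^{-1}\sum_i(A_{im}/m)^2$.

### Proof of Theorem 1

Let $X$ collect all regressors and let $\tau_i$ be the last date with $x_{it}=0$. Given $X$, the errors are independent. The density of $\varepsilon_{it}$ is proportional to $\phi\cdot(1-\lambda/m)$ if $t<\tau_i$, to $\phi\cdot\lambda$ if $t=\tau_i<m$, and to $\phi$ otherwise. Conditional fourth moments are therefore bounded. Except at $t=\tau_i<m$, the conditional mean $\mu_{it}$ is $O(1/m)$ and the conditional variance is $1+O(1/m)$. As $\mathbb P(\tau_i=t)\le\lambda_0/m$ for $t<m$,

$$
\sum_t|\mu_{it}|\le C,\qquad \mathbb E|\mu_{it}|+\mathbb E(\mu_{it}^2)\le C/m.\tag{A.1}
$$

The variables $m^{-1/2}\tilde x_i'\varepsilon_i$ are independent and identically distributed with bounded fourth moments. Their variance is $\mathbb E(\bar x_i(1-\bar x_i))+O(1/m)\to\Sigma$. We have $\mathbb E(x_{it'}\varepsilon_{it})=(\lambda_1/m)(1-\lambda_0/m)^{t'-2}$ for $t<t'$, and zero otherwise. Thus

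$$
\mathbb E(\tilde x_i'\varepsilon_i)=-\frac{\lambda_1}{m^2}\sum_{t'=2}^m(t'-1)(1-\lambda_0/m)^{t'-2}\to b,
$$

and Lyapunov's theorem gives the first claim.

For the bootstrap, take $q\le m/2$. Let $W_t$ be the number of times date $t$ is drawn and let $\xi_t:=W_t-1$. Each $W_t$ is binomial with mean at most $m/(m-q+1)\le2$, and the mean equals $m/(m-q+1)$ at all but $2q$ dates. So $\mathbb E^*(\xi_t^2)\le C$ and $\|\mathbb E^*\xi\|^2\le\sum_t|\mathbb E^*\xi_t|\le Cq$. For a vector $\omega$ that is fixed given the data, the Cauchy–Schwarz inequality applied to each block gives $\mathrm{var}^*(\xi'\omega)\le2q\|\omega\|^2$. Hence

$$
\mathbb E^*\big((\xi'\omega)^2\big)\le Cq\|\omega\|^2.\tag{A.2}
$$

Let $\hat\varepsilon_{it}$ be the within-group residuals and $\hat u_t:=n^{-1/2}\sum_i\tilde x_{it}\hat\varepsilon_{it}$. The normal equations give

$$
\hat\Sigma^*\sqrt{nm}\,(\hat\beta^*-\hat\beta)=\frac{\xi'\hat u}{\sqrt m}-\frac1{\sqrt{nm^3}}\sum_i(\xi'\tilde x_i)(\xi'\hat\varepsilon_i),\tag{A.3}
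$$

where $\hat\Sigma^*=\hat\Sigma+(nm)^{-1}\sum_{i,t}\xi_t\tilde x_{it}^2-(nm^2)^{-1}\sum_i(\xi'\tilde x_i)^2$. Orders below refer to the joint law of the data and the resample. By (A.2), $\hat\Sigma^*=\Sigma+o_P(1)$.

In the last term of (A.3) write

$$
\xi'\hat\varepsilon_i=\xi'(\varepsilon_i-\mu_i)+\xi'\mu_i-(\hat\beta-\beta)\,\xi'\tilde x_i .
$$

Given $(X,\xi)$, the first part contributes a centered variable with variance at most $C\|\xi\|^2\sum_i(\xi'\tilde x_i)^2/(nm^3)=O_P(q/m)$. By (A.1) and Minkowski's inequality $\mathbb E^*((\xi'\mu_i)^2)\le C$, so the second part contributes $O_P(\sqrt{nq}/m)$. The third contributes $O_P(q/m)$. All three vanish.

Next let $u_t:=n^{-1/2}\sum_i\tilde x_{it}(\varepsilon_{it}-\mu_{it})$, so that

$$
\hat u_t-u_t=n^{-1/2}\sum_i\tilde x_{it}(\mu_{it}-\bar\varepsilon_i)-(\hat\beta-\beta)\,n^{-1/2}\sum_i\tilde x_{it}^2 .
$$

By (A.1), the independent summands in the first sum have mean and second moment $O(1/m)$. The second term is $O_P(m^{-1/2})$ uniformly in $t$. So $\|\hat u-u\|^2=O_P(1)$, and (A.2) lets us replace $\hat u$ by $u$ in (A.3).

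Finally let $U_j:=q^{-1/2}\sum_{l=1}^qu_{j+l}$, and let $\varpi,\varpi_1,\dots,\varpi_p$ be independent and uniform on $\{0,\dots,m-q\}$, with the last $p$ selecting the blocks. Then

$$
\frac{\xi'u}{\sqrt m}=\frac1{\sqrt p}\sum_{l=1}^p(U_{\varpi_l}-\mathbb E^*U_\varpi)+\frac{(\mathbb E^*\xi)'u}{\sqrt m}.
$$

Given $X$, the $u_t$ are independent and centered with bounded fourth moments. The last term and $\mathbb E^*U_\varpi$ therefore have second moments $O(q/m)$, and $\mathbb E^*(U_\varpi^4)=O_P(1)$. Also, $\mathbb E^*(U_\varpi^2)$ has conditional mean $m^{-1}\sum_t\mathbb E^*(W_t)\,\mathrm{var}(u_t|X)=\hat\Sigma+O(q/m)$. Its conditional variance is $O(q/m)$, because the $U_j$ are conditionally $q$-dependent. The Berry–Esseen inequality now gives the bootstrap limit $N(0,\Sigma)$ for (A.3). ∎

### Proof of Theorem 3

Let $f_t\in\mathbb R^m$ have zeros before date $t$, the entry $m-t$ at date $t$, and $-1$ afterwards. Each $f_t$ sums to zero. The $f_t$ are orthogonal, and $\|f_t\|^2=(m-t)(m-t+1)$.

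The statistic equals $\sum_i\omega_i'\varepsilon_i$ with $\omega_i:=\sum_th_{it}f_t$. The entry $\omega_{it}=(m-t)h_{it}-\sum_{j<t}h_{ij}$ is $\mathcal G_{t-1}$-measurable. On every sample path,

$$
\sum_i\|\omega_i\|^2=n\sum_t(m-t)(m-t+1)=n(m^3-m)/3 .
$$

For real $u$, the process $\exp\big(\sum_{j\le t}\sum_i(\sqrt{-1}\,u\,\omega_{ij}\varepsilon_{ij}+u^2\sigma^2\omega_{ij}^2/2)\big)$ is a bounded martingale with mean one. Evaluating it at $t=m$ gives the required characteristic function. ∎

### Proof of Theorem 4

We start with identities that hold for every binary path. The unit index is suppressed.

**Lemma A.1.** *For every $s\in\{-1,1\}^m$ the vectors $a(k)$ and $r$ sum to zero, and $\sum_tr_t^4\le Cm$. With $\Gamma(a):=2a's-\|a\|^2$,*

$$
\Gamma(a(k))=m-\frac{A_m^2}{k}-\frac{k^2-1}{3k},\qquad \Gamma(\theta a(m))=\theta\,\frac{m^2-A_m^2}{m}-\theta^2\,\frac{m^2-1}{3m}.\tag{A.4}
$$

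*Proof.* Since $w_t=(m-t)A_t-(m-t+1)A_{t-1}$, the last $k$ entries of $a(k)$ sum to $-A_{m-k}$. So $a(k)$ sums to zero. So does $r=\sum_td_tf_t/(m-t+1)$. The bound on $r$ follows from $|r_t|\le4+2\log(m/(m-t+1))$.

For $t=m-k+j$ with $1\le j\le k$ we have $k(s_t-a_t(k))=js_t+A_{t-1}$. Because $s_t^2=1$,

$$
(js_t+A_{t-1})^2=j(j-1)+jA_t^2-(j-1)A_{t-1}^2 .
$$

Summing over $j$ gives $k^2\|s-a(k)\|^2=(k^3-k)/3+kA_m^2$, which is the first identity. For the second, $a(m)=m^{-1}\sum_ts_tf_t$. Hence $\|a(m)\|^2=(m^2-1)/(3m)$ and $a(m)'s=m^{-1}\sum_{t<t'}(1-s_ts_{t'})=(m^2-A_m^2)/(2m)$. ∎

**Replacing $\hat k$ by a constant.** Put $\hat v:=1-4\hat\Sigma$, $v_n:=\mathbb E(\hat v)$ and $k_0:=\lceil m\kappa(v_n)\rceil$. Since $\mathrm{var}(\hat v)\le v_n/n$, we have $\sqrt{\hat v}-\sqrt{v_n}=O_P(n^{-1/2})$. Also $\kappa\ge n^{-1/4}$ and $k_0\ge m^{3/4}$. Therefore $\hat k/k_0\to1$ in probability.

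For $t>m-2k_0$ we have $|w_{it}|\le|A_{im}|+4k_0$. Thus $L_i:=8+2|A_{im}|/k_0$ bounds $2|w_{it}|/k_0$ at these dates. It also bounds $|a_{it}(k)|$ at all dates whenever $|k-k_0|\le k_0/2$. From $k_0^2\ge m^2v_n$ and $m/k_0\le n^{1/4}$,

$$
\frac1n\sum_i\mathbb E(L_i^2)\le C,\qquad\frac1n\sum_i\mathbb E(L_i^4)\le C\sqrt n.\tag{A.5}
$$

Fix $\eta\in(0,1/2]$ and consider $k\le m$ with $|k-k_0|\le\eta k_0$. Let $I_k$ be the set of dates with $m-\max(k,k_0)<t\le m-\min(k,k_0)$. Then

$$
\Delta_{it}(k):=a_{it}(k)-a_{it}(k_0)=\mathrm{sign}(k_0-k)\Big(s_{it}-\frac{w_{it}}k\Big)1\{t\in I_k\}+\Big(\frac{k_0}k-1\Big)a_{it}(k_0)\,1\{t>m-k_0\}.
$$

For large $m$, all the $I_k$ lie in one fixed window of at most $3\eta m$ dates. A sum over $I_k$ is a difference of two partial sums over that window. Apply Doob's inequality to the partial sums of $s_{it}\varepsilon_{it}$ and $w_{it}\varepsilon_{it}/k_0$, both unit by unit and after summing over units. With (A.5) this gives

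$$
\frac1{nm}\,\mathbb E\Big(\max_k\Big(\sum_i\Delta_i(k)'\varepsilon_i\Big)^2+\sum_i\max_k(\Delta_i(k)'\varepsilon_i)^2+\sum_i\max_k\|\Delta_i(k)\|^2\Big)\le C\eta.\tag{A.6}
$$

Let $H_i:=(a_i(\hat k),r_i)$, an $m\times2$ matrix, and define

$$
\hat G:=\frac{\sum_iH_i'H_i}{nm},\quad \hat g:=\frac{\sum_iH_i's_i}{nm},\quad\hat\Omega:=\frac{\sum_iH_i'\varepsilon_i\varepsilon_i'H_i}{nm},\quad\hat Z:=\frac{\sum_iH_i'\varepsilon_i}{\sqrt{nm}}.
$$

As $\eta$ is arbitrary, (A.5), (A.6) and the Cauchy–Schwarz inequality show that each changes by $o_P(1)$ when $H_i$ is replaced by $H_i^0:=(a_i(k_0),r_i)$.

**Limits.** After this replacement the summands are independent and the weights are predictable. Burkholder's inequality gives $\mathbb E\|m^{-1/2}H_i^{0\prime}\varepsilon_i\|^4\le C\,\mathbb E(L_i^4)$. By (A.5), the three averages have bounded means and variances $O(n^{-1/2})$, and Lyapunov's condition holds for the fourth sum. Every subsequence thus has a further subsequence along which

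$$
(\hat G,\hat g,\hat\Omega)\overset P\to(G,g,\Omega),\qquad\hat Z\overset L\to N(0,\Omega).
$$

Here $\underline\sigma^2G\le\Omega\le\overline\sigma^2G$, and $(\theta'g)^2\le\theta'G\theta$ for all $\theta$. It suffices to argue along such a subsequence.

Let $\theta_0$ maximize $\Psi(\theta):=2\theta'g-\theta'G\theta$ on $[0,1]^2$. If $v\le1/3$, then $\hat k/m\to\sqrt{3v}$ and $m\hat v/\hat k\to\sqrt{v/3}$; for $v=0$ the latter follows from $m\hat v/\hat k\le\sqrt{\hat v}$. So (A.4) gives $\Psi(1,0)=1-2\sqrt{v/3}$. If $v>1/3$, then $\hat k=m$ with probability approaching one, $6\Sigma<1$, and (A.4) gives $\Psi(6\Sigma,0)=12\Sigma^2$. In both cases $\Psi(\theta_0)\ge4J(\Sigma)>0$. It follows that $\theta_0'g>0$, $\theta_0'G\theta_0>0$, and

$$
\frac{(\theta_0'g)^2}{\theta_0'G\theta_0}\ge\Psi(\theta_0)\ge4J(\Sigma).\tag{A.7}
$$

The vector $\hat\theta$ maximizes the sample version of $\Psi$, which converges uniformly. The first-order condition for $\theta_0$ then gives

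$$
(\hat\theta-\theta_0)'G(\hat\theta-\theta_0)\le\Psi(\theta_0)-\Psi(\hat\theta)=o_P(1).
$$

The matrix $G$ may be singular. However, $\hat\theta$ is bounded, $g$ and $\Omega$ vanish on the null space of $G$, and the component of $\hat Z$ in that space is $o_P(1)$. So $\hat\theta$ may be replaced by $\theta_0$ in $\hat\theta'\hat g$, $\hat\theta'\hat\Omega\hat\theta$ and $\hat\theta'\hat Z$.

**Part (i).** The weights sum to zero, so $\hat a_i'x_i=\hat a_i's_i/2$ and

$$
\sqrt{nm}\,(\check\beta-\beta)=\frac{2\hat\theta'\hat Z}{\hat\theta'\hat g}\overset L\to N(0,\Upsilon),\qquad\Upsilon:=\frac{4\theta_0'\Omega\theta_0}{(\theta_0'g)^2}.\tag{A.8}
$$

By (A.7), $0<\Upsilon\le\overline\sigma^2/J(\Sigma)$. Further,

$$
\frac{(\check\beta-\beta)^2}{nm}\sum_i(\hat a_i'x_i)^2\le m(\check\beta-\beta)^2\,\hat\theta'\hat G\hat\theta=O_P(1/n).
$$

Using residuals in the standard error thus has no effect in the limit, and $nm\,\mathrm{se}^2\to\Upsilon$ in probability.

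**Part (ii).** Let $\zeta_i:=2z_i$, whose covariance matrix has bounded eigenvalues. We have $d_{it}=\zeta_{it}-t^{-1}\sum_{j\le t}\zeta_{ij}$. By orthogonality of the $f_t$,

$$
\mathbb E\|r_i-\zeta_i\|^2\le2\sum_t\mathbb E\Big(\frac1t\sum_{j\le t}\zeta_{ij}\Big)^2+2\sum_t\mathbb E\Big(\sum_{j\le t}\frac{\zeta_{ij}}{m-j+1}\Big)^2\le C\log m .
$$

Since $H_i^{0\prime}s_i=H_i^{0\prime}\zeta_i$ and $\mathbb E\|\zeta_i\|^2=4\,\mathbb E\|\tilde x_i\|^2+O(1)$,

$$
\Psi(\theta)=4\Sigma-\lim\frac1{nm}\sum_i\mathbb E\|\zeta_i-H_i^0\theta\|^2 .
$$

The limit is zero at $\theta=(0,1)$, and hence at the maximizer $\theta_0$. Thus $\theta_0'g=4\Sigma$. As $\zeta_i-H_i^0\theta_0$ is predictable, $(nm)^{-1/2}\sum_i(\zeta_i-H_i^0\theta_0)'\varepsilon_i\to0$ in mean square. Both claims now follow from (A.8). ∎

### Proofs of Theorems 2 and 5

Both proofs use the same least favorable family. Write $J=J(\Sigma)$.

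**Lemma A.2.** *Fix $\Sigma\in(0,1/4)$. There are a law for independent paths $s_i$ and bounded processes $N_i$, each a function of $s_i$, with the following properties.*

*(a) In probability, $\hat\Sigma\to\Sigma$,*

$$
\hat J:=\frac1{4nm}\sum_i\|s_i-N_i\|^2\to J,\qquad\frac1{2nm}\sum_i\tilde x_i'(s_i-N_i)\to J .
$$

*(b) Fix $\nu\in\mathbb R$ and put $\gamma:=\nu/(2\sqrt{nm})$. Let $Q_\nu$ be the law of the data when the $s_i$ have this law and*

$$
y_{it}=\bar\alpha_i+\gamma(s_{it}-N_{it})+e_{it},
$$

*where the $\bar\alpha_i$ and $e_{it}$ are $N(0,1)$ and independent of each other and of the paths. There is a design with standard normal errors, limit $\Sigma$ and $\beta=\nu/\sqrt{nm}$ such that, when its intercepts are drawn independently from $N(-\gamma,1)$, the law $P_\nu$ of the data satisfies $\|P_\nu-Q_\nu\|_{TV}\to0$.*

*Proof.* We suppress $i$. Let $\varkappa:=\sqrt{3v}$ if $v\le1/3$, and $\varkappa:=1/(6\Sigma)$ otherwise. Put $K:=\lceil\varkappa m\rceil$ and $j_t:=\max(1,K-m+t)$. Let $s_1$ be a fair sign, and define a Markov chain and the process $N$ by

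$$
\mathbb E(s_t|s_{t-1})=\frac{j_{t-1}-1}{j_t}\,s_{t-1},\qquad N_t:=\frac{j_ts_t+A_{t-1}}K .
$$

Then $K\Delta N_t=j_ts_t-(j_{t-1}-1)s_{t-1}$, where $\Delta N_t:=N_t-N_{t-1}$. So $N$ is a martingale. A switch has probability at most $1/j_t$ and gives $K|\Delta N_t|\le2j_t$. Without a switch, $K|\Delta N_t|\le2$. Therefore

$$
|N_t|\le C,\qquad|\Delta N_t|\le2,\qquad\mathbb E\big(|\Delta N_t|\,\big|\,s_1,\dots,s_{t-1}\big)\le4/K.\tag{A.9}
$$

*Part (a).* For $t<t'$, $\mathbb E(s_ts_{t'})$ is zero if $j_t=1$, and is $j_t(j_t-1)/(j_{t'}(j_{t'}-1))$ otherwise. Hence

$$
\frac{\mathbb E(A_m^2)}{m^2}\to2\iint_{(\varkappa-1)_+<u<u'<\varkappa}\Big(\frac u{u'}\Big)^2du\,du'=\begin{cases}\varkappa^2/3&\varkappa\le1,\\1-2/(3\varkappa)&\varkappa\ge1.\end{cases}
$$

This equals $v$ in both cases, so $\mathbb E(\hat\Sigma)\to\Sigma$.

Let $k:=\min(K,m)$ and $a:=(k/K)\,a(k)$. By (A.4), $\mathbb E(\Gamma(a))/m\to4J$. The vector $s-N-a$ vanishes for $t>m-k$. At earlier dates it equals $-A_t/K$, and there the signs are independent. So $\mathbb E\|s-N-a\|^2\le C$.

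The vector $a$ is adapted to the chain and sums to zero. Hence $\mathbb E(a'N)=\mathbb E(N_m\sum_ta_t)=0$, and

$$
\mathbb E(a's)=\mathbb E(a'(s-N))=\mathbb E\|a\|^2+O(\sqrt m).
$$

Since $2\tilde x'a=s'a$, both $\mathbb E\|s-N\|^2$ and $2\,\mathbb E(\tilde x'(s-N))$ equal $\mathbb E(\Gamma(a))+O(\sqrt m)$. All entries are bounded, so Chebyshev's inequality gives (a).

*Part (b).* We define a feedback rule. Let $S_t:=\sum_{j\le t}\varepsilon_j$ and let $\psi$ be truncation to $[-1/4,1/4]$. Draw $s_1$ as before. At each date $t\ge2$, multiply the chain's transition probabilities by

$$
1+\Delta N_t\,\psi(\gamma S_{t-1}).
$$

This factor lies in $[1/2,3/2]$ and has conditional mean one under the chain, so the result is a probability distribution. After $s_t$, draw $\varepsilon_t$ from $N(0,1)$ independently of the past. Assumptions 1 and 2 hold. With $\beta=2\gamma$ and $\alpha^\circ:=\alpha_i+\gamma\sim N(0,1)$, the outcome is

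$$
y_t=\alpha^\circ+\gamma s_t+\varepsilon_t .
$$

The same equation holds under $Q_\nu$ if we set $\alpha^\circ:=\bar\alpha-\gamma N_m$ and $\varepsilon_t:=e_t+\gamma(N_m-N_t)$. It therefore suffices to compare the two laws of $(s,\varepsilon,\alpha^\circ)$. For one unit, the log density ratio of the second to the first is

$$
R=\gamma\sum_t(N_m-N_t)\varepsilon_t-\frac{\gamma^2}2\sum_t(N_m-N_t)^2-\gamma N_m\alpha^\circ-\frac{\gamma^2N_m^2}2-\sum_{t\ge2}\log\big(1+\Delta N_t\,\psi(\gamma S_{t-1})\big).
$$

Summation by parts gives $\sum_t(N_m-N_t)\varepsilon_t=\sum_{t\ge2}\Delta N_tS_{t-1}$, so the first and last terms cancel to first order. Precisely, $|u-\psi(u)|\le u^2$ for all $u$, and $|z-\log(1+z)|\le z^2$ for $|z|\le1/2$. These give $|du-\log(1+d\psi(u))|\le3|d|u^2$ for $|d|\le2$. With $V:=\sum_{t\ge2}|\Delta N_t|$ we obtain

$$
|R|\le C\big(\gamma^2V\max_tS_t^2+\gamma^2m+|\gamma\alpha^\circ|\big).
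$$

By (A.9) and the inequality $e^u\le1+4u$ on $[0,2]$, we have $\mathbb E(e^V)\le(1+24/K)^m\le C$ under both laws. Under both, $S_t$ is within $C|\gamma|m\le C\sqrt m$ of a Gaussian random walk, so $\mathbb E(\max_tS_t^8)\le Cm^4$. The second moment of $\alpha^\circ$ is bounded. Thus $\mathbb E(R^2)\le C(\gamma^4m^2+\gamma^2)$ under both laws.

Two densities $\rho_1,\rho_2$ with log ratio $R$ satisfy $(\sqrt{\rho_1}-\sqrt{\rho_2})^2\le(\rho_1+\rho_2)R^2/4$. Squared Hellinger distance is subadditive over independent units. For the panel it is therefore at most

$$
Cn(\gamma^4m^2+\gamma^2)=O(1/n+1/m).
$$

This proves the convergence in total variation. As $\hat\Sigma$ is bounded, Assumption 3 then follows from (a). ∎

The hypotheses of Theorems 2 and 5 hold along every sequence of intercepts. They thus hold uniformly in the intercepts, hence under $P_\nu$, and hence under $Q_\nu$.

**Proof of Theorem 2.** By Lemma A.2(a), under $Q_\nu$ and so under $P_\nu$,

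$$
\sqrt{nm}\,\hat\beta-\nu\overset L\to N\big(-\nu(1-J/\Sigma),\;1/\Sigma\big).
$$

The law of $\hat\beta-\beta$ does not depend on the intercepts. Because $J<\Sigma$ on $(0,1/4)$, the limits for $\nu=0$ and $\nu=1$ differ.

Append the $\bar\alpha_i$ to the data. Under $Q_0$, the log likelihood ratio of $Q_1$ to $Q_0$ is $N(-\hat J/2,\hat J)$ given the paths. By Le Cam's first lemma, $Q_1$ is contiguous to $Q_0$. An estimator $\hat F$ that converges to the first limit under $Q_0$ therefore converges to it under $Q_1$ as well, where it is the wrong limit. ∎

**Proof of Theorem 5.** Let $T$ be $\sqrt{nm}$ times the midpoint of the interval. Fix $\ell'>\ell$ and an integer $M$, and put $\nu_l:=2l\ell'$ for $l=1,\dots,M$. The events $E_l:=\{|T-\nu_l|\le\ell\}$ are disjoint, and $\liminf Q_{\nu_l}(E_l)\ge1-\alpha$.

Given the paths and the $\bar\alpha_i$, the laws $Q_{\nu_l}$ are normal with identity covariance. Their means lie on a line, at spacing $2\ell'\hat J^{1/2}$. The sum of the probabilities of disjoint events is at most the integral of the largest of the $M$ densities. Hence

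$$
\sum_{l=1}^MQ_{\nu_l}(E_l)\le1+(M-1)\,\mathbb E\big(2\Phi(\ell'\hat J^{1/2})-1\big).
$$

Letting $n,m\to\infty$, then $M\to\infty$, and then $\ell'\downarrow\ell$ gives $1-\alpha\le2\Phi(\ell\sqrt J)-1$. ∎

### Proof of Theorem 6

Let $Z\sim N(0,1)$ and $u\in(0,2)$. If $|Z|<1$, call the unit a mover with probability $\phi(1)/\phi(Z)$. Movers have total probability $p_0$, and among them $Z$ is uniform on $(-1,1)$. Set $D:=u$ for movers with $Z<1-u$, $D:=u-2$ for the other movers, and $D:=0$ for everyone else. Among movers, adding $D$ rotates the interval $(-1,1)$ and so preserves the uniform law. Therefore

$$
Z+D\sim N(0,1),\qquad\mathbb E(D^2)=p_0\,u(2-u).\tag{A.10}
$$

In both parts, $\varepsilon_1,\dots,\varepsilon_m$ are independent $N(0,1)$. The two laws are those of $(x,\varepsilon)$ and $(x,\varepsilon^\dagger)$.

**Part (i).** Take $u=2(x_H-x_M)/(x_H-x_L)$ and $Z=\sqrt{2/m}\sum_{t\le m/2}\varepsilon_t$. Let $x_t=x_M$ in the first half of the sample and $x_t=x_M+D(x_H-x_L)/2$ in the second. The regressor takes the required values, and (A.10) gives $\mathbb E(\hat\Sigma)$.

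Put $\varepsilon_t^\dagger:=\varepsilon_t+\sqrt{2/m}\,D\,1\{t\le m/2\}$. This replaces $Z$ by $Z+D$. It leaves unchanged the part of $\varepsilon$ orthogonal to $Z$, which is independent of $(Z,D)$. So the $\varepsilon_t^\dagger$ are independent $N(0,1)$. The regressor is constant in the first half, and the errors in the second half are independent of $D$ and of the earlier errors. Thus Assumption 1 holds under both laws. Finally, $\delta x_t+\varepsilon_t^\dagger-\varepsilon_t=\delta x_M+\sqrt{2/m}\,D$ does not depend on $t$.

**Part (ii).** Let $\iota_t=1$ in the first half and $\iota_t=-1$ in the second. Decompose $\varepsilon_t=(Y+\iota_tZ)/\sqrt m+\varepsilon_t^\circ$, where $Y$ and $Z$ are $N(0,1)$ and $Y$, $Z$, $\varepsilon^\circ$ are independent. Take $u=1$. For movers let $s_t=-\iota_tD$. For the others let $s_t=B\,\mathrm{sign}(Y)$ at all dates, where $B$ is an independent sign with mean

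$$
-\frac{p_0}{2(1-p_0)\,\mathbb E|Y|}\approx-0.59 .
$$

Then $\mathbb E(\hat\Sigma)=p_0/4$. Put $\varepsilon_t^\dagger:=(-Y+\iota_t(Z+D))/\sqrt m+\varepsilon_t^\circ$. By (A.10) these are again independent $N(0,1)$. Since $\mathbb E(DZ)=-p_0/2$ and $\mathbb E(D^2)=p_0$,

$$
\mathbb E(s_tY)=-p_0/2,\qquad\mathbb E(s_t\iota_tZ)=p_0/2,\qquad\mathbb E(s_t\iota_t(Z+D))=-p_0/2 .
$$

Hence $\mathbb E(x_t\varepsilon_t)=\mathbb E(x_t\varepsilon_t^\dagger)=0$. Also, $\delta x_t+\varepsilon_t^\dagger-\varepsilon_t=(1+s_t+\iota_tD-2Y)/\sqrt m$ does not depend on $t$.

In both parts the two outcome paths differ by a unit-specific constant, which gives the equality in distribution. Now fix $n$ and draw the intercepts independently from a normal distribution whose variance tends to infinity. The total variation distance between the two laws of the data tends to zero. Under either law the interval then contains both $0$ and $\delta$ with probability at least $1-2\alpha-o(1)$. ∎

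## References

Arellano, M. and S. Bond (1991). Some tests of specification for panel data: Monte Carlo evidence and an application to employment equations. *Review of Economic Studies* 58, 277–297.

Arellano, M. and O. Bover (1995). Another look at the instrumental variable estimation of error-components models. *Journal of Econometrics* 68, 29–51.

Ashenfelter, O. and D. Card (1985). Using the longitudinal structure of earnings to estimate the effect of training programs. *Review of Economics and Statistics* 67, 648–660.

Blundell, R. and S. Bond (1998). Initial conditions and moment restrictions in dynamic panel data models. *Journal of Econometrics* 87, 115–143.

Bonhomme, S. (2025). Back to feedback: Dynamics and heterogeneity in panel data. arXiv:2512.17576.

Bonhomme, S., K. Dano and B. S. Graham (2025). Moment restrictions for nonlinear panel data models with feedback. Working paper.

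Chamberlain, G. (1992). Comment: Sequential moment restrictions in panel data. *Journal of Business & Economic Statistics* 10, 20–26.

Dhaene, G. and K. Jochmans (2015). Split-panel jackknife estimation of fixed-effect models. *Review of Economic Studies* 82, 991–1030.

Engländer, J. and S. Volkov (2018). Turning a coin over instead of tossing it. *Journal of Theoretical Probability* 31, 1097–1118.

Gonçalves, S. (2011). The moving blocks bootstrap for panel linear regression models with individual fixed effects. *Econometric Theory* 27, 1048–1082.

Gonçalves, S. and M. Kaffo (2015). Bootstrap inference for linear dynamic panel data models with individual fixed effects. *Journal of Econometrics* 186, 407–426.

Hadad, V., D. A. Hirshberg, R. Zhan, S. Wager and S. Athey (2021). Confidence intervals for policy evaluation in adaptive experiments. *Proceedings of the National Academy of Sciences* 118(15).

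Hahn, J. and G. Kuersteiner (2011). Bias reduction for dynamic nonlinear panel models with fixed effects. *Econometric Theory* 27, 1152–1191.

Hayakawa, K. (2009). A simple efficient instrumental variable estimator for panel AR(p) models when both N and T are large. *Econometric Theory* 25, 873–890.

Higgins, A. and K. Jochmans (2024). Bootstrap inference for fixed-effect models. *Econometrica* 92, 411–427.

Higgins, A. and K. Jochmans (2025). Inference in dynamic models for panel data using the moving block bootstrap. arXiv:2502.08311.

Klosin, S. (2024). Dynamic biases of static panel data estimators. arXiv:2410.16112.

Künsch, H. R. (1989). The jackknife and the bootstrap for general stationary observations. *Annals of Statistics* 17, 1217–1241.

Leeb, H. and B. M. Pötscher (2006). Can one estimate the conditional distribution of post-model-selection estimators? *Annals of Statistics* 34, 2554–2591.

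Lin, L., M. Ying, S. Ghosh, K. Khamaru and C.-H. Zhang (2023). Statistical limits of adaptive linear models: Low-dimensional estimation and inference. arXiv:2310.00532.

Mikusheva, A., M. Sølvsten and B. Jing (2025). Estimation and exclusion restrictions in clustered linear models. arXiv:2508.12860, revised August 2026.

Nickell, S. (1981). Biases in dynamic models with fixed effects. *Econometrica* 49, 1417–1426.

Zhang, K. W., L. Janson and S. A. Murphy (2020). Inference for batched bandits. *Advances in Neural Information Processing Systems* 33.
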